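# Dividend moments for a two-dimensional insurance risk process with a linear barrier and general claims

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two insurers with different premium rates pay equal shares of every claim of a compound Poisson process. They distribute dividends at constant rates while their reserves lie on or above a decreasing line, and they stop when either is ruined. The insurer with the higher premium is assumed to distribute more than its premium. For reflection at the line and exponential claims, Czarna and Palmowski proposed a series for the mean of the discounted dividends. We determine all the moments, recursively in their order, for an arbitrary claim distribution. Under reflection, with initial reserves on or below the line, our series converge faster than any geometric series, and they terminate if claims are bounded away from zero. For claims with a rational Laplace transform we also express these moments by contour integrals built from the roots of Lundberg's equation. Under refraction we obtain a geometrically convergent series. For reflection and exponential claims, a second derivative of the mean jumps across a certain segment. Hence the earlier series is not equal to the mean, and our formula replaces it.

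## 1 Introduction

The Cramér–Lundberg model describes the reserves of an insurer by $u+ct-S(t)$, where $S(t)=\sum_{i=1}^{N_t}U_i$. Here $N$ is a Poisson process of rate $\lambda>0$, and the claims $U_i$ are i.i.d. and independent of $N$. Their law $F$ may be any distribution on $(0,\infty)$. We need no density, no moments and no net profit condition.

Two insurers who share each claim equally have reserves
$$\underline X(t)=\underline u+\underline c\,t-S(t)\underline 1,\qquad \underline 1=(1,1),\quad c_1>c_2>0. \tag{1}$$
Avram, Palmowski and Pistorius [3] studied the exit of this process from the quadrant. Czarna and Palmowski [6] added dividends paid at a linear barrier. Azcue, Muler and Palmowski [4] then characterized the optimal value over all strategies as a viscosity solution, approximated it numerically, and showed that reflection at a line is not optimal. Strietzel and Heinrich [14] treated the control problem with simultaneous ruin. Liu and Cheung [9] evaluated separate barriers for two dependent lines by discretization. None of these later papers gives a formula for the linear barrier strategy, which is our subject.

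Fix $a,b>0$ and put
$$\mathcal B=\{\underline u\ge0: au_1+u_2\ge b\},\qquad \Delta=\{\underline u\ge0: au_1+u_2\le b\},\qquad \mathcal B_0=\mathcal B\cap\Delta .$$
Following [6], the controlled process solves
$$\underline Y(t)=\underline X(t)-\underline\delta\int_0^t\mathbf 1_{\{aY_1(s)+Y_2(s)\ge b\}}\,ds,\qquad \delta_1>c_1,\quad\delta_2\ge0. \tag{2}$$
Its velocity in $\mathcal B$ is $\underline d=\underline c-\underline\delta$. Let
$$c_0=\frac{ac_1+c_2}{1+a},\qquad d_0=\frac{ad_1+d_2}{1+a},\qquad \bar\delta=\delta_1+\delta_2 .$$
There are two cases.

- *Reflection:* $d_0=0$. Then $\underline d=(-\nu,a\nu)$ with $\nu>0$, and the process slides along $\mathcal B_0$ towards $(0,b)$.
- *Refraction:* $d_0>0$. Then the process passes through $\mathcal B_0$.

If $d_0<0$, equation (2) has no solution after the line is reached.

Let $\sigma=\inf\{t\ge0:\min(Y_1(t),Y_2(t))<0\}$ and $q>0$. We compute
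$$V_n(\underline u)=\mathbb E_{\underline u}D^n,\qquad D=\bar\delta\int_0^\sigma e^{-qt}\mathbf 1_{\mathcal B}(\underline Y(t))\,dt .$$
Since $D\le\bar\delta/q$, these moments determine the law of $D$.

Theorem 1 of [6] gives an integro-differential equation for $V_n$ when $F$ has a bounded density. Theorem 2 of [6] proposes a solution for $n=1$, exponential claims, reflection with $\nu=1$, and $u_1<u_2$. The authors report finding no other solutions. Our results are as follows.

- Theorem 1 gives every $V_n$ on all of $\Delta$, for reflection with any $\nu$ and any $F$.
- Theorem 2 expresses the same functions through the roots of Lundberg's equation when $F$ has a rational Laplace transform. This covers all phase-type claims.
- Corollary 1 shows that the series of [6, Theorem 2] differs from $V_1$, even on $\{u_1<u_2\}$.
- Theorem 3 gives every $V_n$ on the whole quadrant, for refraction and any $F$.

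Theorem 1 replaces the barrier by a payoff at a fixed maturity. This idea is familiar from the static hedging of barrier options [5]. Theorem 2 corrects boundary errors alternately. That method goes back to Gerber's work [8] on a one-dimensional linear barrier, extended to Erlang claims in [13] and to higher moments in [2], and it is the method of [6]. It is also known as the compensation approach [1], and was applied to degenerate Brownian motions in [7, 10]. Those constructions alternate between two boundary lines. Our domain has three sides, and the corner at the origin produces additional terms, each active on only part of the triangle.

Section 2 treats reflection with arbitrary claims, Section 3 rational transforms, and Section 4 refraction. Section 5 concludes.

## 2 Barrier control with arbitrary claims

All functions of $\underline u$ are taken to be zero outside the quadrant unless stated otherwise, and $V_0=1$ on the quadrant. We write
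$$\mathcal Fg(\underline u)=\int g(\underline u-v\underline 1)\,F(dv).$$

We first recall some classical kernels. For $\kappa>0$ and $v\ge0$ let
$$p_t^\kappa(v;dw)=\mathbb P\big(S(t)\in dw,\ S(s)\le v+\kappa s\text{ for all }s\le t\big).$$
For $t=0$ this is the unit mass at zero. For $t>0$, the ballot theorem of Takács [15] states that
$$p_t^\kappa(0;dw)=\Big(1-\frac w{\kappa t}\Big)^+e^{-\lambda t}\sum_{j\ge0}\frac{(\lambda t)^j}{j!}F^{*j}(dw). \tag{3}$$
For general $v$ and bounded Borel $g$, write $s=(z-v)/\kappa$. Then (cf. Prabhu [12])
$$\begin{aligned}\int g(w)\,p_t^\kappa(v;dw)={}&\mathbb E\big[g(S(t));S(t)\le v+\kappa t\big]\\&-\sum_{j\ge1}\int_{(v,v+\kappa t]}e^{-\lambda s}\frac{(\lambda s)^j}{j!}\int g(z+w)\,p^\kappa_{t-s}(0;dw)\,F^{*j}(dz).\end{aligned} \tag{4}$$
Indeed, a path that exceeds the line but ends on or below it has a last time $s$ of return to the line. In (4), $j$ and $z$ are the number and the sum of the claims up to that time.

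For $\kappa_1>\kappa_2>0$ and $v_1,v_2\ge0$, define $p_t^{\kappa_1,\kappa_2}(v_1,v_2;dw)$ by imposing both constraints $S(s)\le v_i+\kappa_is$. As in [3], split the path at $t_*=\min\{t,(v_2-v_1)^+/(\kappa_1-\kappa_2)\}$ to get
$$\int g(w)\,p_t^{\kappa_1,\kappa_2}(v_1,v_2;dw)=\iint g(w+w')\,p^{\kappa_2}_{t-t_*}(v_2+\kappa_2t_*-w;dw')\,p^{\kappa_1}_{t_*}(v_1;dw). \tag{5}$$
Thus all these kernels are explicit in the convolution powers of $F$.

For $r>0$ and bounded Borel $h$ put
$$\mathcal D_rh(\underline u)=\mathbb E_{\underline u}\int_0^\sigma e^{-rt}(h\mathbf 1_{\mathcal B})(\underline Y(t))\,dt .$$
Let $D_t=\bar\delta\int_t^\sigma e^{-qs}\mathbf 1_{\mathcal B}(\underline Y(s))ds$. Then $D^n=n\bar\delta\int_0^\sigma D_t^{n-1}e^{-qt}\mathbf 1_{\mathcal B}(\underline Y(t))dt$. The Markov property gives, for both reflection and refraction,
$$V_n=n\bar\delta\,\mathcal D_{nq}V_{n-1}. \tag{6}$$

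Assume reflection until the end of Section 3. In the absence of claims, the path $\underline\gamma$ from $\underline u\in\Delta$ moves with velocity $\underline c$ to $\mathcal B_0$. It then slides to $(0,b)$, where ruin occurs at a finite time $t_{\underline u}$. We call a bounded Borel function $\Psi:\Delta\to\mathbb C$ a *solution with source $h$* if it is absolutely continuous along every such path and, almost everywhere along the path,
$$\frac{d}{dt}\Psi=(\lambda+r)\Psi-\lambda\mathcal F\Psi-h\mathbf 1_{\mathcal B_0}. \tag{7}$$
The next lemma adapts the contraction argument of [6, 8] to this setting, in which no density is assumed.

**Lemma 2.1.** *Let $\Omega_r(\underline u)=\mathbb E_{\underline u}[e^{-r\sigma};\underline Y(\sigma)=(0,b)]$. Every solution with source $h$ satisfies $\Psi=\mathcal D_rh+\Psi(0,b)\,\Omega_r$.*

*Proof.* Put $k=\Psi(0,b)$. Integrating (7) gives
$$\Psi(\underline u)=ke^{-(\lambda+r)t_{\underline u}}+\int_0^{t_{\underline u}}e^{-(\lambda+r)t}\big(h\mathbf 1_{\mathcal B_0}+\lambda\mathcal F\Psi\big)(\underline\gamma(t))\,dt .$$
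For fixed $k$, the right side is a contraction in the supremum norm, with constant $\lambda/(\lambda+r)$. Conditioning on the first claim shows that $\mathcal D_rh+k\Omega_r$ is also a fixed point. $\square$

We now introduce the coordinates
$$T(\underline u)=\frac{b/a-u_1+u_2}{c_1-c_2},\qquad Z(\underline u)=u_2+c_2T(\underline u).$$
The drift $\underline c$ decreases $T$ at unit rate and preserves $Z$. A claim of size $v$ preserves $T$ and decreases $Z$ by $v$. The barrier $\mathcal B_0$ consists of the points
$$\underline\beta(z)=\Big(\frac ba-\frac{c_1-c_0}{c_0}z,\ \frac{c_0-c_2}{c_0}z\Big),\qquad 0\le z\le\zeta:=\frac{bc_0}{a(c_1-c_0)} .$$
At $\underline\beta(z)$ we have $Z=z$ and $T=z/c_0$, and on $\Delta$ we have $0\le Z\le c_0T\le\zeta$. During sliding, $Z$ increases at rate
$$\mu=\frac{\nu c_0}{c_1-c_0}.$$

Let $\tau$ be the ruin time of the uncontrolled process. For bounded Borel $\psi$ on $[0,\zeta]$ and $\underline u\in\Delta$, write $T=T(\underline u)$, $Z=Z(\underline u)$ and define
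$$\Pi_r\psi(\underline u)=e^{-rT}\,\mathbb E_{\underline u}[\psi(X_2(T));\tau>T]=e^{-rT}\int\psi(Z-w)\,p_T^{c_1,c_2}(\underline u;dw). \tag{8}$$
Separating the atom at $w=0$ gives
$$\Pi_r\psi(\underline\beta(z))=e^{-(\lambda+r)z/c_0}(\psi+\mathcal A\psi)(z), \tag{9}$$
where
$$\mathcal A\psi(z)=e^{\lambda z/c_0}\int_{(0,z]}\psi(z-w)\,p^{c_1,c_2}_{z/c_0}(\underline\beta(z);dw).$$
Finally put $\Lambda=(\lambda+r)(1/c_0+1/\mu)$, $e_\Lambda(z)=e^{\Lambda z}$, and
$$\mathcal I_rh(z)=\frac{e^{\Lambda z}}\mu\int_0^ze^{-(\lambda+r)w/\mu}h(\underline\beta(w))\,dw,\qquad \mathcal K_r=\mathcal A+\lambda\,\mathcal I_r\mathcal F\Pi_r .$$

**Lemma 2.2.** *In the supremum norm on $[0,\zeta]$,*
$$\|\mathcal A^k\|\le e^{k\lambda\zeta/c_0}F^{*k}(\zeta),\qquad\|\mathcal K_r^k\|\le(2e^{\Lambda\zeta})^kF^{*k}(\zeta).$$
*Moreover $F^{*k}(\zeta)^{1/k}\to0$.*

*Proof.* Suppose that $|\psi(z)|\le F^{*k}(z)$ on $[0,\zeta]$, where $F^{*0}=1$ there. The kernel in $\mathcal A$ is dominated by the law of $S(z/c_0)$, so
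$$|\mathcal A\psi(z)|\le\sum_{j\ge1}\frac{(\lambda\zeta/c_0)^j}{j!}F^{*(k+j)}(z)\le e^{\lambda\zeta/c_0}F^{*(k+1)}(z).$$
Also $|\Pi_r\psi|\le F^{*k}(Z)$, hence $|\mathcal F\Pi_r\psi(\underline\beta(w))|\le F^{*(k+1)}(w)$. Therefore $|\lambda\mathcal I_r\mathcal F\Pi_r\psi(z)|\le e^{\Lambda\zeta}F^{*(k+1)}(z)$. Both bounds follow by induction.

For the last assertion, use $F^{*k}(\zeta)\le e^{\theta\zeta}(\mathbb Ee^{-\theta U_1})^k$ and the fact that $\mathbb Ee^{-\theta U_1}\to0$ as $\theta\to\infty$. $\square$

**Theorem 1.** *Assume reflection, and let $F$ be any distribution on $(0,\infty)$. Define*
$$W_r=\sum_{k\ge0}(-1)^k\,\Pi_r\mathcal K_r^ke_\Lambda,\qquad \mathcal U_rh=\sum_{k\ge0}(-1)^k\,\Pi_r\mathcal K_r^k\mathcal I_rh . \tag{10}$$
*Then $W_r(0,b)>0$ and $\Omega_r=W_r/W_r(0,b)$. For every $n\ge1$ and $\underline u\in\Delta$,*
$$V_n(\underline u)=n\bar\delta\left(\frac{W_{nq}(\underline u)}{W_{nq}(0,b)}\,\mathcal U_{nq}V_{n-1}(0,b)-\mathcal U_{nq}V_{n-1}(\underline u)\right). \tag{11}$$
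*The series (10) converge uniformly on $\Delta$, faster than any geometric series. If $F$ has a bounded density, their $k$th terms are $O(K^k/k!)$ for some $K$. If $U_1\ge\varepsilon>0$ almost surely, all terms with $k>\zeta/\varepsilon$ vanish.*

*Proof.* **Step 1: convergence.** Apply Lemma 2.2 and $\|\Pi_r\|\le1$. For a bounded density $f$ we have $F^{*k}(\zeta)\le(\zeta\sup f)^k/k!$. If $U_1\ge\varepsilon$, then $F^{*k}(\zeta)=0$ for $k>\zeta/\varepsilon$.

**Step 2: the equation.** Fix a constant $C$ and let $\Psi=CW_r-\mathcal U_rh$. Then $\Psi=\Pi_r\psi$, where
$$\psi+\mathcal K_r\psi=Ce_\Lambda-\mathcal I_rh. \tag{12}$$
Note that $T(\underline X(s))=T(\underline u)-s$. Conditioning on the first claim in (8) therefore gives, as long as $\underline u+\underline ct\in\Delta$,
$$\Psi(\underline u)=e^{-(\lambda+r)t}\Psi(\underline u+\underline ct)+\lambda\int_0^te^{-(\lambda+r)s}\mathcal F\Psi(\underline u+\underline cs)\,ds .$$
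This is (7) up to the time of reaching $\mathcal B_0$. On the barrier, (9) and (12) give
$$\Psi(\underline\beta(z))=e^{(\lambda+r)z/\mu}\Big(C-\frac1\mu\int_0^ze^{-(\lambda+r)w/\mu}(h+\lambda\mathcal F\Psi)(\underline\beta(w))\,dw\Big).$$
Since $dz/dt=\mu$, this is (7) during sliding. Thus $\Psi$ is a solution with source $h$, and $\Psi(b/a,0)=C$.

**Step 3: the constant.** Take $C=1$ and $h=0$. Lemma 2.1 gives $W_r=W_r(0,b)\Omega_r$. Since $W_r(b/a,0)=1$, it follows that $W_r(0,b)>0$.

For general $h$, choose $C=\mathcal U_rh(0,b)/W_r(0,b)$. Then $\Psi(0,b)=0$, so $\Psi=\mathcal D_rh$. Now (11) follows from (6). $\square$

## 3 An explicit solution for matrix-exponential claims and reflection

Suppose that $\hat f(\theta)=\mathbb Ee^{-\theta U_1}$ is rational. Let $m$ be the degree of its reduced denominator and $\mathcal P$ its set of poles. Since $\hat f(\infty)=0$, the companion matrix $\mathbf M$ of the denominator gives a representation
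$$\hat f(\theta)=\boldsymbol\pi(\theta-\mathbf M)^{-1}\mathbf t,\qquad f(v)=\boldsymbol\pi e^{\mathbf Mv}\mathbf t,$$
with a row vector $\boldsymbol\pi$ and a column vector $\mathbf t$.

Fix $n\ge1$, put $r=nq$, and define
$$\varphi(\theta)=\lambda+r-\lambda\hat f(\theta),\qquad\chi_i(\theta)=c_i\theta-\varphi(\theta)\quad(i=0,1,2).$$
For $\underline v\in\mathbb R^2$ write $t(\underline v)=(v_2-v_1)/(c_1-c_2)$ and
$$E_\theta(\underline v)=e^{\chi_1(\theta)t(\underline v)+\theta v_1}=e^{\chi_2(\theta)t(\underline v)+\theta v_2}=e^{\chi_0(\theta)t(\underline v)+\theta(av_1+v_2)/(1+a)}. \tag{13}$$
Then $\underline 1\cdot\nabla E_\theta=\theta E_\theta$, $\ \underline c\cdot\nabla E_\theta=\varphi(\theta)E_\theta$ and $\underline\delta\cdot\nabla E_\theta=Q(\theta)E_\theta$, where
$$Q(\theta)=-\mu\theta+\frac{\delta_1-\delta_2}{c_1-c_2}\,\varphi(\theta).$$

After clearing the denominator, Lundberg's equation $\chi_i(\theta)=s$ has degree $m+1$. For large $|s|$ it has one large root $\Phi_i(s)=s/c_i+O(1)$, which is holomorphic in $s$. The other $m$ roots are close to $\mathcal P$, and we call them the *bounded roots*. Near $\mathcal P$ we put $\Theta_i=\Phi_i\circ\chi_i$.

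Below, $A$ and $G$ denote functions holomorphic outside some disc, and $H$ denotes a function holomorphic in a punctured neighbourhood of $\mathcal P$. The constant $K$ may change from line to line. Define
$$\mathcal RH(\theta)=-\frac{\chi_0'(\theta)}{Q(\theta)}\sum_{\xi:\,\chi_0(\xi)=\chi_0(\theta)}\frac{Q(\xi)H(\xi)}{\chi_0'(\xi)},\qquad \mathcal NG(\theta)=\frac{\chi_0'(\theta)}{Q(\theta)}\,G(\chi_0(\theta)),$$
$$\mathcal T(A,H)(s)=\frac{A(\Phi_0(s))}{\chi_0'(\Phi_0(s))}+\sum_{\xi:\,\chi_0(\xi)=s}\frac{H(\xi)}{\chi_0'(\xi)} .$$
Both sums run over the bounded roots. They are symmetric in these roots and hence single-valued.

**Lemma 3.1.** *For large $|s|$, the bounded roots of $\chi_i(\xi)=s$ satisfy $|\chi_i'(\xi)|\ge|s|$. If $\xi$ is a bounded root of $\chi_0(\xi)=\chi_0(\theta)$, then as $|\theta|\to\infty$,*
$$\chi_i(\xi)=c_0\theta+O(1),\qquad c_i\Theta_i(\xi)=\chi_i(\xi)+O(1). \tag{14}$$
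*Moreover $|\mathcal RH(\theta)|\le K|\theta|^{-1}\max_\xi|H(\xi)|$, where the maximum is over these roots.*

*Proof.* Near a pole of order $j$, the quantity $|\chi_i'|$ is comparable to $|\chi_i|^{1+1/j}$. This gives the first assertion. Next, $\chi_i(\xi)=\chi_0(\theta)+(c_i-c_0)\xi$, and the expansion of $\Phi_i$ then gives (14). The last bound follows because $Q(\xi)=O(\theta)$, $Q(\theta)\sim-\mu\theta$ and $\chi_0'(\theta)\to c_0$. $\square$

Let $\oint$ denote integration over a large positively oriented circle, divided by $2\pi\mathrm i$. For all $\underline v\in\mathbb R^2$ put
$$\mathsf O[A](\underline v)=\oint A(\theta)E_\theta(\underline v)\,d\theta,\qquad \mathsf I[H](\underline v)=-\sum_{p\in\mathcal P}\operatorname*{Res}_{\theta=p}H(\theta)E_\theta(\underline v).$$
The *associated vector* $\mathbf J$ of a sum of such terms is obtained by inserting the factor $(\theta-\mathbf M)^{-1}\mathbf t$ into every integrand.

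**Lemma 3.2.** *Let $V=\mathsf O[A]+\mathsf I[H]$, with associated vector $\mathbf J$.*

*(i) Both functions are entire, and*
$$\underline c\cdot\nabla V=(\lambda+r)V-\lambda\boldsymbol\pi\mathbf J,\qquad\underline 1\cdot\nabla\mathbf J=\mathbf M\mathbf J+\mathbf tV. \tag{15}$$

*(ii) If $H=A\circ\Theta_i$ with $i\in\{1,2\}$, then $\mathbf J=0$ on the line $v_i=0$.*

*(iii) On the line $av_1+v_2=0$ we have $V=\oint\mathcal T(A,H)(s)e^{st(\underline v)}ds$. If $A=\mathcal RH+\mathcal NG$, then on this line $\underline\delta\cdot\nabla V=\oint G(s)e^{st(\underline v)}ds$.*

*Proof.* The contours are compact and the integrands satisfy (15), which proves (i).

For the other parts, substitute $s=\chi_i(\theta)$. The preimage of a large positively oriented circle consists of one large positively oriented loop and of negatively oriented loops around $\mathcal P$. Hence
$$V(\underline v)=\oint\Bigg[\frac{A(\Phi_i(s))E_{\Phi_i(s)}(\underline v)}{\chi_i'(\Phi_i(s))}+\sum_{\xi}\frac{H(\xi)E_\xi(\underline v)}{\chi_i'(\xi)}\Bigg]ds, \tag{16}$$
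where $\xi$ runs over the bounded roots of $\chi_i(\xi)=s$. The analogous formula holds for $\mathbf J$.

In case (ii), (13) shows that on $v_i=0$ the integrand for $\mathbf J$ equals $A(\Phi_i(s))e^{st(\underline v)}$ times the sum of the residues of
$$\theta\mapsto\frac{(\theta-\mathbf M)^{-1}\mathbf t}{\chi_i(\theta)-s}$$
at the $m+1$ roots. This rational function has no other poles, because $\det(\theta-\mathbf M)(\chi_i(\theta)-s)$ is a polynomial whose zeros are exactly these roots. It is $O(\theta^{-2})$ at infinity, so the residues sum to zero.

The first statement in (iii) is (16) with $i=0$. For the second, note that $\underline\delta\cdot\nabla V=\mathsf O[QA]+\mathsf I[QH]$ and $\mathcal T(QA,QH)=G$. $\square$

Near the corner $(0,b)$ we use the coordinates and constants
$$x=\frac{b+u_1-u_2}{c_1-c_2},\qquad y=c_1x-u_1,\qquad\rho=\frac{c_1}{c_0}>1,\qquad x_k=\frac{b\,\rho^{-k}}{c_1-c_2}.$$
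On $\Delta$ we have $c_0x\le y\le c_1x$. The barrier is $y=c_0x$, the axis $u_1=0$ is $y=c_1x$, and the diagonal is $x=x_0$. Also
$$E_\theta(\underline u-(0,b))=e^{-\chi_1(\theta)x+\theta u_1}=e^{\varphi(\theta)x-\theta y}. \tag{17}$$

The formula for the $n$th moment is built from *data* $G,G_0,G_1,\dots$. For $n=1$ the data are
$$G(s)=\bar\delta/s,\qquad G_k=0\quad(k\ge0).$$
Given the data and a constant $C$, put $\mathcal LA=\mathcal R(A\circ\Theta_2)$ and
$$A=\sum_{j\ge0}\mathcal L^j\mathcal N(C+G),\qquad V^*(\underline u)=\big(\mathsf O[A]+\mathsf I[A\circ\Theta_2]\big)\big(\underline u-(b/a,0)\big). \tag{18}$$
We regard $V^*$ as an entire function on $\mathbb R^2$. Let $\widehat V(\theta)=\int_0^\infty e^{-\theta v}V^*(v,v)\,dv$, continued analytically to large $|\theta|$. It is given by the same contour integrals as $V^*(0,0)$, with the extra factor $1/(\theta-\theta')$, where $\theta'$ is the integration variable. Define
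$$H_0=e^{x_0\chi_1}\big(\widehat V\circ\Theta_1-\widehat V\circ\Theta_2\big),\qquad A_{k+1}=\mathcal RH_k+\mathcal NG_k,\qquad H_{k+1}=A_{k+1}\circ\Theta_1, \tag{19}$$
$$\Psi_C(\underline u)=V^*(\underline u)+\sum_{k\ge0}\Big(\mathbf 1_{\{x<x_k\}}\mathsf I[H_k]+\mathbf 1_{\{y<c_0x_k\}}\mathsf O[A_{k+1}]\Big)\big(\underline u-(0,b)\big). \tag{20}$$

**Theorem 2.** *Assume reflection, and let $F$ have a rational Laplace transform. For every $n\ge1$,*
$$V_n=\Psi_{C_n}\ \text{ on }\Delta,\qquad C_n=\frac{\Psi_0(0,b)}{\Psi_0(0,b)-\Psi_1(0,b)}, \tag{21}$$
*and the denominator is nonzero. The data for the moment of order $n+1$ are*
$$(n+1)\bar\delta\,\mathcal T(A,A\circ\Theta_2)\qquad\text{and}\qquad(n+1)\bar\delta\,\mathcal T(A_{k+1},H_k),\quad k\ge0, \tag{22}$$
*computed with $r=nq$ and $C=C_n$. The sum in (20) is empty when $u_1\ge u_2$, and finite at every point other than $(0,b)$. Its $k$th term is $O(K^k\rho^{-k^2/2})$, uniformly on $\Delta$.*

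*Proof.* Call a nonnegative sequence *rapid* if it is at most $K^{k+1}\rho^{-k^2/2}$ for some $K$. We use induction on $n$, with the following two hypotheses on the data.

(a) $G$ is holomorphic at infinity and vanishes there. For some $R$ and some rapid sequence $(\eta_k)$, each $G_k$ is holomorphic on $|s|\ge R\rho^k$ and satisfies $|G_k(s)|\le\eta_k|e^{x_ks}/s|$ there.

(b) On $\mathcal B_0\setminus\{(0,b)\}$, the function $h=n\bar\delta V_{n-1}$ equals
$$\oint G(s)e^{sT}ds+\sum_{k\ge0}\mathbf 1_{\{x<x_k\}}\oint G_k(s)e^{-sx}ds .$$

Both hold for $n=1$.

**Step 1: the function $V^*$.** Since $c_0>c_2$, Lemma 3.1 shows that $\mathcal L$ has norm at most $K/R'$ on bounded holomorphic functions on $|\theta|\ge R'$, for all large $R'$. So the series in (18) converges uniformly there, and
$$A=\mathcal R(A\circ\Theta_2)+\mathcal N(C+G). \tag{23}$$
This identity gives first $A=O(1/\theta)$, and then $A=-c_0C/(\mu\theta)+O(\theta^{-2})$. The function $A\circ\Theta_2$ is bounded near $\mathcal P$, so it has no residues. Therefore
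$$V^*(b/a,0)=-c_0C/\mu. \tag{24}$$
The contour formula for $\widehat V$ shows that $\widehat V$ is holomorphic at infinity, with $\widehat V(\theta)=V^*(0,0)/\theta+O(\theta^{-2})$. By Cauchy's formula, $\oint\widehat V(\theta)e^{\theta v}d\theta=V^*(v,v)$.

We claim that
$$V^*(\underline u)=\big(\mathsf O[\widehat V]+\mathsf I[\widehat V\circ\Theta_2]\big)(\underline u), \tag{25}$$
and that the two sides have the same associated vector. The two sides agree on the diagonal, because there $E_\theta(v,v)=e^{\theta v}$ and $\widehat V\circ\Theta_2$ is bounded near $\mathcal P$. Both associated vectors vanish on $u_2=0$ by Lemma 3.2(ii).

The differences therefore form an entire solution $(V,\mathbf J)$ of (15), with $V=0$ on the diagonal and $\mathbf J=0$ on $u_2=0$. If this solution is nonzero, let $(V^\circ,\mathbf J^\circ)$ be the nonzero homogeneous part of lowest degree in its Taylor series at the origin. By (15), $\underline c\cdot\nabla V^\circ=0$ and $\underline 1\cdot\nabla\mathbf J^\circ=0$. The vector $\underline c$ is transversal to the diagonal, and $\underline 1$ is transversal to $u_2=0$. Hence $V^\circ=0$ and $\mathbf J^\circ=0$, a contradiction. This proves the claim.

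**Step 2: convergence and continuity.** Let $L$ bound the error terms in (14). Choose $R_0\ge R$ large and put $R_{k+1}=\rho(R_k+L)+L$. Then $R_0\rho^k\le R_k\le K\rho^k$. We show that, for a rapid sequence $(\varepsilon_k)$,
$$|H_k(\xi)|\le\varepsilon_k\left|\frac{e^{x_k\chi_1(\xi)}}{\chi_1(\xi)}\right|\qquad\text{for $\xi$ near $\mathcal P$ with }|\chi_1(\xi)|\ge R_k, \tag{26}$$
$$|A_{k+1}(\theta)|\le K(\varepsilon_k+\eta_k)\left|\frac{e^{c_0x_k\theta}}{\theta^2}\right|\qquad\text{for }c_0|\theta|\ge R_k+L, \tag{27}$$
and that these functions are holomorphic on the stated sets. Here $K$ does not depend on $k$.

For $k=0$, (26) follows from $\widehat V=O(1/\theta)$. For any $k$, (26), hypothesis (a) and Lemma 3.1 imply (27). Next, if $|\chi_1(\xi)|\ge R_{k+1}$, then $c_0|\Theta_1(\xi)|\ge R_k+L$. Since $c_0x_k=c_1x_{k+1}$, (27) then implies (26) at $k+1$, with
$$\varepsilon_{k+1}=K\rho^{-k}(\varepsilon_k+\eta_k).$$
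This recursion shows that $\rho^{k^2/2}\varepsilon_k$ grows at most geometrically. So $(\varepsilon_k)$ is rapid.

Evaluate the $k$th term of (20) on the contours $|\chi_1(\xi)|=R_k$ and $c_0|\theta|=R_k+L$. By (17), the only exponential factors that could be large are $e^{(x_k-x)\chi_1(\xi)}$ and $e^{(c_0x_k-y)\theta}$. They are uniformly bounded where the corresponding indicators equal one, because $x_kR_k$ is bounded. The term is therefore $O(\varepsilon_k+\eta_k)$, uniformly on $\Delta$.

On the line $x=x_k$, the integrand of $\mathsf I[H_k]$ is bounded near $\mathcal P$, so this term vanishes. On the line $y=c_0x_k$, the integrand of $\mathsf O[A_{k+1}]$ is $O(\theta^{-2})$, so this term and its associated vector vanish. Thus $\Psi_C$ is continuous on $\Delta$.

Away from $(0,b)$ we have $y\ge c_0x>0$, so the sum is locally finite. It is empty for $x\ge x_0$.

**Step 3: the axes.** Let $\mathbf J$ be the associated vector of (20), with the same indicators, on $\Delta\setminus\{(0,b)\}$. On $u_2=0$ only $V^*$ is present, so $\mathbf J=0$.

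Now let $u_1=0$ and $0<u_2<b$. By (25) and the identity $E_\theta(0,b)=e^{x_0\chi_1(\theta)}$, the function $V^*$ and the term $\mathsf I[H_0]$ add up to $(\mathsf O[\widehat V]+\mathsf I[\widehat V\circ\Theta_1])(\underline u)$. On this axis, $y<c_0x_k$ is equivalent to $x<x_{k+1}$. So the remaining terms occur in pairs $\mathsf O[A_{k+1}]+\mathsf I[A_{k+1}\circ\Theta_1]$. Lemma 3.2(ii) again gives $\mathbf J=0$.

Along a line parallel to $\underline 1$, the coordinate $x$ is constant, and $\mathbf J$ is continuous by Step 2. Integrating the second equation in (15) from the axis gives
$$\mathbf J(\underline u)=\int_0^{\min(u_1,u_2)}e^{\mathbf Mv}\mathbf t\,\Psi_C(\underline u-v\underline 1)\,dv .$$
Hence $\boldsymbol\pi\mathbf J=\mathcal F\Psi_C$. The first equation in (15) and the continuity of $\Psi_C$ now give (7) along each path until it reaches $\mathcal B_0$.

**Step 4: the barrier.** On $\mathcal B_0$ the two indicators in the $k$th term of (20) coincide. Away from the points $x=x_k$ and the corner, apply Lemma 3.2(iii) to (23) and to each relation $A_{k+1}=\mathcal RH_k+\mathcal NG_k$. We have $t(\underline u-(b/a,0))=T$, $\ t(\underline u-(0,b))=-x$ and $\oint Ce^{sT}ds=0$. By hypothesis (b), it follows that $\underline\delta\cdot\nabla\Psi_C=h$.

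The sliding velocity is $\underline c-\underline\delta$, so (15) gives (7) between the points $x_k$. The function $\Psi_C$ is continuous and the right side of (7) is bounded, so $\Psi_C$ is absolutely continuous along the whole barrier. Thus $\Psi_C$ is a solution with source $h$.

**Step 5: the constant and the induction.** The function $\Psi_C$ is affine in $C$. The difference $\Psi_1-\Psi_0$ is a solution with source zero, and it is not identically zero by (24). By Lemma 2.1 it does not vanish at $(0,b)$. So $C_n$ is well defined and $\Psi_{C_n}(0,b)=0$. Lemma 2.1 and (6) give (21).

The new data (22) satisfy (b) by Lemma 3.2(iii). They satisfy (a) by Step 1, Lemma 3.1, and the bounds (26) and (27), which apply for $|s|\ge R_k+2L$. This completes the induction. $\square$

For exponential claims with rate $\alpha$, the roots are elementary. Put $w=\theta+\alpha$. The bounded root of $\chi_0(\xi)=\chi_0(\theta)$ satisfies
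$$\xi+\alpha=\frac{\lambda\alpha}{c_0w},\qquad\Theta_i(\xi)+\alpha=\frac{c_0w}{c_i},\qquad\frac{\chi_0'(\theta)}{\chi_0'(\xi)}=-\frac{\xi+\alpha}{w}.$$
Hence $\mathcal RH(\theta)=\omega(w)H(\xi)$, where
$$\omega(w)=\frac{P(\lambda\alpha/(c_0w))}{P(w)},\qquad P(w)=-\mu w(w-\alpha)+\frac{\delta_1-\delta_2}{c_1-c_2}\big((\lambda+r)w-\lambda\alpha\big).$$
For $n=1$, write $w_j=(c_0/c_2)^jw$. The amplitudes in (18) and (19) become
$$A(\theta)=\sum_{j\ge0}\Big[\frac{\chi_0'}Q\Big(C+\frac{\bar\delta}{\chi_0}\Big)\Big](w_j-\alpha)\prod_{i=0}^{j-1}\omega(w_i),\qquad A_{k+1}(\theta)=H_0\Big(\frac{\lambda\alpha\rho^k}{c_0w}-\alpha\Big)\prod_{i=0}^k\omega(\rho^{-i}w). \tag{28}$$

**Corollary 1.** *Assume reflection and exponential claims. Let $\Sigma=\{y=c_0x_0,\ x_1<x<x_0\}$. This is the open segment parallel to $\underline c$ that joins the axis $u_1=0$ to the point $\frac b{1+a}\underline 1$. Across $\Sigma$, the derivative $(\underline 1\cdot\nabla)^2V_1$ has a jump of size*
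$$\frac{\lambda\alpha(\delta_1-\delta_2)}{\mu c_0}\,V_1(0,0)\,e^{-(\lambda+q)(x_0-x)-\alpha b/(1+a)}>0. \tag{29}$$
*Consequently, on $\{0<u_1<u_2,\ au_1+u_2<b\}$ the function $V_1$ is not an absolutely convergent series of real exponentials. In particular, it is not the series of [6, Theorem 2].*

*Proof.* Near a point of $\Sigma$, the only indicator in (20) that changes is the one multiplying $\mathsf O[A_1]$. As $\theta\to\infty$,
$$\omega(w)\sim\frac{\lambda\alpha(\delta_1-\delta_2)}{\mu(c_1-c_2)\theta^2},\qquad e^{-x_0\chi_1(\xi)}H_0(\xi)\sim\frac{(c_1-c_2)V_1(0,0)}{c_0\theta},$$
and $\chi_1(\xi)-c_0\theta\to-(c_1-c_0)\alpha-\lambda-q$. Here $V^*(0,0)=V_1(0,0)>0$, because the process reaches the barrier before the first claim with positive probability. Also $\delta_1>c_1>c_2>\delta_2$.

By (17), the second derivative of $\mathsf O[A_1]$ in the direction $\underline 1$ equals, on $\Sigma$,
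$$\oint\theta^2A_1(\theta)e^{\varphi(\theta)x-c_0x_0\theta}d\theta=e^{(\lambda+q)x}\lim_{\theta\to\infty}\theta^3A_1(\theta)e^{-c_0x_0\theta}.$$
This is (29).

Now suppose that a series $\sum_kD_ke^{\underline\gamma_k\cdot\underline u}$ with real $\underline\gamma_k$ converges absolutely on an open set. On a closed square in that set, each exponential is bounded by the sum of its values at the vertices. So the series converges uniformly for complex $\underline u$ with real part in the square, and its sum is analytic. By (29), $V_1$ is not analytic. The series of [6] has this form, and its absolute convergence is shown there by the ratio test. $\square$

The reason for the discrepancy is that [6] checks its series against the equation only where $\min(u_1,u_2)=u_1$, whereas uniqueness requires the equation throughout the triangle. Since $c_1>c_2$, a process started in $\{u_1<u_2\}$ can cross the diagonal, after which the second insurer can be ruined alone.

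## 4 The refraction scheme

Now let $d_0>0$, and let $F$ be arbitrary. Since $d_1<0$, we have $d_2>d_0>0$. The operators $\Pi_r$ and $\mathcal A$, and the bound on $\mathcal A^k$ in Lemma 2.2, do not involve $\underline\delta$.

For bounded Borel $g$ on $\mathcal B$, put $\tilde g(z)=e^{(\lambda+r)z/c_0}g(\underline\beta(z))$ and define
$$\mathcal H_rg=\sum_{k\ge0}(-1)^k\,\Pi_r\mathcal A^k\tilde g\quad\text{on }\Delta\setminus\mathcal B_0,\qquad\mathcal H_rg=0\quad\text{elsewhere}.$$
For $\underline u\in\mathcal B$, put $\ell(\underline u)=(au_1+u_2-b)/(1+a)$ and
$$\Gamma_rg(\underline u)=\int_0^\infty e^{-rt}\int g(\underline u+\underline d\,t-w\underline 1)\,p_t^{d_2,d_0}\big(u_2,\ell(\underline u);dw\big)\,dt .$$

**Theorem 3.** *Assume refraction, and let $F$ be any distribution on $(0,\infty)$. For $n\ge1$ and $r=nq$,*
$$V_n=n\bar\delta\sum_{k\ge0}(\lambda\Gamma_r\mathcal F\mathcal H_r)^k\,\Gamma_rV_{n-1}\quad\text{on }\mathcal B,\qquad V_n=\mathcal H_rV_n\quad\text{on }\Delta\setminus\mathcal B_0. \tag{30}$$
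*The operator $\lambda\Gamma_r\mathcal F\mathcal H_r$ has norm at most $\lambda/(\lambda+r)$, so the series converges uniformly.*

*Proof.* **Step 1: below the barrier.** Let $\vartheta$ be the time at which $\underline X$ first hits $\mathcal B_0$. Start from $\underline u\in\Delta$. If $\underline X$ survives until $T(\underline u)$, it then lies on the half-line $\{(b/a+z,z):z\ge0\}\subset\mathcal B$. It can enter $\mathcal B$ only continuously, so in that case $\vartheta\le T(\underline u)$. The strong Markov property in (8) gives
$$\Pi_r\psi(\underline u)=\mathbb E_{\underline u}\big[e^{-r\vartheta}\,\Pi_r\psi(\underline X(\vartheta));\vartheta<\tau\big].$$
Take $\psi=\sum_k(-\mathcal A)^k\tilde g$. By (9), $\Pi_r\psi=g$ on $\mathcal B_0$. Hence
$$\mathcal H_rg(\underline u)=\mathbb E_{\underline u}\big[e^{-r\vartheta}g(\underline X(\vartheta));\vartheta<\tau\big],\qquad\underline u\in\Delta\setminus\mathcal B_0 .$$
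In particular $\|\mathcal H_r\|\le1$. No dividends are paid before $\vartheta$, which proves the second identity in (30).

**Step 2: on and above the barrier.** Start from $\underline u\in\mathcal B$, and let $\varsigma$ be the exit time from $\mathcal B$. In $\mathcal B$ the coordinate $Y_1$ decreases. So the process stays in $\mathcal B$ during $[0,t]$ exactly when $u_1+d_1t-S(t)\ge0$ and
$$S(s)\le\min\{u_2+d_2s,\ \ell(\underline u)+d_0s\}\qquad\text{for all }s\le t.$$
It follows that $\Gamma_rg(\underline u)=\mathbb E_{\underline u}\int_0^\varsigma e^{-rt}g(\underline Y(t))dt$.

The process can pass from $\mathcal B$ to $\Delta\setminus\mathcal B_0$ only at a claim. The compensation formula for Poisson jumps therefore gives
$$\mathbb E_{\underline u}\big[e^{-r\varsigma}\,\mathcal H_rg(\underline Y(\varsigma))\big]=\lambda\Gamma_r\mathcal F\mathcal H_rg(\underline u).$$
On the event that contributes to the left side, $\varsigma$ is at least the time of the first claim. This gives the norm bound $\lambda/(\lambda+r)$.

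Finally, splitting (6) at $\varsigma$ gives $V_n=n\bar\delta\,\Gamma_rV_{n-1}+\lambda\Gamma_r\mathcal F\mathcal H_rV_n$ on $\mathcal B$. Iterating this identity proves (30). $\square$

## 5 Conclusions

For the linear barrier strategy (2) with $\delta_1>c_1$, we have expressed all dividend moments through the convolution powers of an arbitrary claim distribution. Under reflection the series converge faster than geometrically. Under refraction we have proved only geometric convergence. For reflection and claims with a rational transform, Theorem 2 gives a second formula, in terms of the roots of Lundberg's equation.

For exponential claims, formulas (20), (21) and (28) replace the series of [6]. The numerical tables in [6] rest on that series, and we have not recomputed them. We have not addressed the optimal choice of $(a,b)$ or the impulse scheme of [6].

## References

[1] I. Adan, J. Wessels and W. Zijm, A compensation approach for two-dimensional Markov processes, *Adv. Appl. Probab.* 25 (1993).

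[2] H. Albrecher, J. Hartinger and R. Tichy, On the distribution of dividend payments and the discounted penalty function in a risk model with linear dividend barrier, *Scand. Actuar. J.* (2005).

[3] F. Avram, Z. Palmowski and M. Pistorius, Exit problem of a two-dimensional risk process from the quadrant: exact and asymptotic results, *Ann. Appl. Probab.* 18 (2008), 2421–2449.

[4] P. Azcue, N. Muler and Z. Palmowski, Optimal dividend payments for a two-dimensional insurance risk process, *Eur. Actuar. J.* 9 (2019); arXiv:1603.07019.

[5] P. Carr, K. Ellis and V. Gupta, Static hedging of exotic options, *J. Finance* 53 (1998).

[6] I. Czarna and Z. Palmowski, De Finetti's dividend problem and impulse control for a two-dimensional insurance risk process, *Stoch. Models* 27 (2011). Our references are to the version arXiv:0906.2100.

[7] S. Franceschi, T. Ichiba, I. Karatzas and K. Raschel, Invariant measure of gaps in degenerate competing three-particle systems, arXiv:2401.10734.

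[8] H. U. Gerber, On the probability of ruin in the presence of a linear dividend barrier, *Scand. Actuar. J.* (1981).

[9] L. Liu and E. C. K. Cheung, On a bivariate risk process with a dividend barrier strategy, *Ann. Actuar. Sci.* 9 (2015).

[10] M. Petit, Martin boundary of a degenerate reflected Brownian motion in a wedge, arXiv:2411.02156.

[12] N. U. Prabhu, On the ruin problem of collective risk theory, *Ann. Math. Statist.* 32 (1961).

[13] T. Siegl and R. Tichy, Lösungsmethoden eines Risikomodells bei exponentiell fallender Schadensverteilung, *Mitt. Schweiz. Aktuarver.* (1996).

[14] P. L. Strietzel and H. E. Heinrich, Optimal dividends for a two-dimensional risk model with simultaneous ruin of both branches, *Risks* 10 (2022), 116.

[15] L. Takács, *Combinatorial Methods in the Theory of Stochastic Processes*, Wiley, 1967.
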